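# Converse Theorems for Balanced Asymmetric Chains under Arbitrary Meeting Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a chain $(A_n)$ of $s\times s$ stochastic matrices, $s\ge2$, serve as a rule for meetings. At time $n$, one or more disjoint groups of $s$ agents, chosen and seated arbitrarily from a finite population, update their states by $A_n$. We prove that the sorted states converge for every population and schedule if and only if $(A_n)$ is an $l_1$-approximation of a balanced asymmetric chain. The same condition is necessary and sufficient for absolute infinite flow to imply ergodicity under every schedule. A population of $2s$ agents detects every violation, and $2s-1$ agents in general do not. We also characterize class-ergodicity under every schedule. For large populations a second threshold appears. The worst-case total variation of the mean state is bounded uniformly in the population size if and only if the squared Hellinger distances from the $A_n$ to the doubly stochastic matrices are summable. When they are not, a continuum of agents can be scheduled so that its distribution approaches every probability measure on $[0,1]$.

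## I. Introduction

A linear consensus algorithm has the form
$$X(n+1)=A_nX(n),\qquad n\ge0,\tag{1}$$
where $(A_n)$ is a chain of row stochastic matrices. Much of the convergence theory of (1) rests on reciprocity: a group that influences the other agents must be influenced by them to a comparable degree.

Hendrickx and Tsitsiklis [3] formalized this idea as cut-balance, called type-symmetry in [1]. Touri and Nedić introduced $l_1$-approximation [4] and absolute infinite flow [5], and showed that the latter characterizes ergodicity of doubly stochastic chains. Bolouki and Malhamé [1], [2] then introduced balanced asymmetry. For an $l_1$-approximation of a balanced asymmetric chain, they proved that the sorted states converge and that ergodicity is equivalent to absolute infinite flow.

Later work widened the sufficient conditions, through the class $\mathcal P^*$ of chains with a uniformly positive absolute probability sequence [6], [7], and through reciprocity over time intervals [8]. The closest converse that we know is due to Parasnis, Franceschetti and Touri [9]. They showed that a self-confident chain belongs to $\mathcal P^*$ exactly when it satisfies a cumulative reciprocity inequality. That result characterizes membership in $\mathcal P^*$ rather than convergence.

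Balanced asymmetry is not necessary for a single chain to be ergodic [2]. However, it has a feature that these wider conditions lack. It is unaffected if the agents are renamed at every instant, and it survives the addition of idle agents. It therefore guarantees convergence no matter who meets whom. We ask whether any weaker condition gives this guarantee.

The answer is no. Theorem 1 shows that the hypothesis of [1], including its summable error, is exactly the condition for convergence under arbitrary scheduling. No assumption is made on diagonal entries or on the size of nonzero entries. The scheduler must use the matrices in their given order and may neither skip nor repeat an instant. Theorem 2 gives the corresponding criterion for class-ergodicity.

We then let the population grow, a direction suggested in [1]. Exponential worst cases are known for classes of averaging systems [10], [11]. Theorem 3 gives an exponential lower bound for *each* chain whose asymmetry constant, up to summable errors, exceeds 1. For a continuum of agents, Hendrickx and Olshevsky [12] proved convergence in distribution under symmetric interactions in continuous time. Theorem 4 gives a necessary and sufficient condition for such convergence under arbitrary meeting schedules.

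Section II introduces the notions and four lemmas. Section III contains the main theorems, Section IV applies them to known models, and Section V concludes.

### A. Notation

- $S=\{1,\dots,s\}$ is the set of seats, with $s\ge2$, and $N\ge s$ is the number of agents.
- A chain is a sequence of row stochastic matrices, and $A(n,k)=A_{n-1}\cdots A_k$.
- $A[U,V]=\sum_{i\in U,\,j\in V}a_{ij}$. The complement of $U$ is $\bar U$, and its indicator vector is $\mathbf 1_U$.
- $J$ is the all-ones matrix, and $\|A\|=\max_{i,j}|a_{ij}|$. Matrix inequalities are entrywise.
- $z_1(n)\le\dots\le z_N(n)$ are the sorted states, and $\langle X(n)\rangle$ is their mean.

## II. Notions and Terminology

### A. Cuts, Flows and Ergodicity

A *cut* is a pair $(U,V)$ of index sets of equal cardinality. Its flows under a stochastic matrix $A$ are
$$p=A[U,\bar V],\qquad q=A[\bar U,V].$$
Complementing both sets exchanges $p$ and $q$. With $y=A\mathbf 1_V$, we have $p=\sum_{i\in U}(1-y_i)$ and $q=\sum_{i\notin U}y_i$. Hence
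$$p+q=\|y-\mathbf 1_U\|_1,\qquad q-p=\sum_i y_i-|V|.\tag{2}$$
In particular, $p=q$ for every cut if and only if $A$ is doubly stochastic.

A chain $(C_n)$ is *ergodic* if the states reach consensus from every initial time and value. We call it *class-ergodic* if every state converges from every initial time and value. It has *absolute infinite flow* if, for every sequence $Z(n)$ of nonempty proper subsets of equal cardinality, the flows $p_n,q_n$ of $C_n$ across $(Z(n+1),Z(n))$ satisfy $\sum_n(p_n+q_n)=\infty$.

Stochastic matrices do not expand $\|\cdot\|_\infty$. By (2), these flows therefore satisfy
$$\|C(b,a)\mathbf 1_{Z(a)}-\mathbf 1_{Z(b)}\|_\infty\le\sum_{a\le n<b}(p_n+q_n).\tag{3}$$

### B. Balanced Asymmetry and $l_1$-approximation

For $M\ge1$, put $\Delta_M(A)=\max(p-Mq)$, where the maximum is over all cuts. The empty cut shows that $\Delta_M(A)\ge0$.

A chain is *balanced asymmetric* if, for some $M$, $\Delta_M(A_n)=0$ for all $n$. It is *type-symmetric* if the same inequality $p\le Mq$ is imposed only on cuts with $U=V$. It is *self-confident* if its diagonal entries are bounded away from zero. It is an *$l_1$-approximation* of $(A'_n)$ if $\sum_n\|A_n-A'_n\|<\infty$.

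**Definition 1.** Let $g(M)=\sum_n\Delta_M(A_n)$. The *essential asymmetry* of $(A_n)$ is
$$M^*=\inf\{M\ge1:g(M)<\infty\}\in[1,\infty].$$

**Lemma 1.** *The following are equivalent.*

1. *$(A_n)$ is an $l_1$-approximation of a balanced asymmetric chain.*
2. *No sequence of cuts $(U_n,V_n)$ has flows under $A_n$ with $\sum p_n=\infty$ and $\sum q_n<\infty$.*
3. *$M^*<\infty$.*

*Proof.* Statement 1 implies 2, because an $l_1$ perturbation changes both sums by a finite amount.

Suppose that $g(M)=\infty$ for all $M$. Divide time into consecutive blocks. In block $j$, use cuts attaining $\Delta_{2^j}(A_n)$, and end the block when the sum of its $p_n$ first reaches 1. Each block is finite, since $p_n\ge\Delta_{2^j}(A_n)$. Since $p_n\le s$ and $q_n\le2^{-j}p_n$, the $q_n$ of block $j$ sum to at most $(s+1)2^{-j}$. Thus 2 implies 3.

Finally, suppose $g(M)<\infty$. Put $t_n=\min\{1,2\Delta_M(A_n)\}$ and $A'_n=(1-t_n)A_n+t_nJ/s$. For a cut of cardinality $0<k<s$, both flows of $J/s$ equal $k(s-k)/s\ge1/2$. Hence the flows of $A'_n$ satisfy
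$$p'-(M+1)q'\le(1-t_n)\Delta_M(A_n)-t_n/2\le0.$$
Also $\sum\|A_n-A'_n\|\le2g(M)$. Thus 3 implies 1. ∎

### C. Comparison with Doubly Stochastic Matrices

Define
$$h(A)=\max_{\text{cuts}}\frac{(p-q)^2}{p+q},\qquad\text{with }0/0=0.$$

**Lemma 2.** *Let $A$ be stochastic.*

1. *If $\Delta_M(A)=0$, there is a doubly stochastic $B$ with $A/M\le B\le MA$.*
2. *There is a doubly stochastic $B$ with $|\sqrt{a_{ij}}-\sqrt{b_{ij}}|\le\sqrt{2h(A)}$ for all $i,j$.*

*Proof.* Let $E^+\ge0$ and $0\le E^-\le A$. By Hoffman's circulation theorem [13], a doubly stochastic $B$ with $A-E^-\le B\le A+E^+$ exists if and only if
$$|W|-|V|\le(A+E^+)[W,\bar V]-(A-E^-)[\bar W,V]\quad\text{for all }W,V\subseteq S.$$
Since $A$ is stochastic, this condition reads
$$d:=A[S,V]-|V|\le E^+[W,\bar V]+E^-[\bar W,V].\tag{4}$$

Fix $V$ with $d>0$. Let $U$ index the $|V|$ largest entries of $A\mathbf 1_V$, and let $p,q$ be the flows across $(U,V)$. Then $d=q-p$. If $|W|\le|V|$, then $A[\bar W,V]\ge q$. If $|W|\ge|V|$, then the block $W\times\bar V$ is nonempty and $A[W,\bar V]\ge p$.

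For part 1, the inequality $q\le Mp$ gives $d\le(1-1/M)q$ and $d\le(M-1)p$. So (4) holds with $E^-=(1-1/M)A$ and $E^+=(M-1)A$.

For part 2, write $h=h(A)$. From $d^2\le h(p+q)$ we obtain
$$d\le\min\{q,\sqrt{2hq}\},\qquad d\le h+\sqrt{2hp}.$$
Both bounds are nondecreasing subadditive functions of their argument. So (4) holds with $E^-_{ij}=\min\{a_{ij},\sqrt{2ha_{ij}}\}$ and $E^+_{ij}=h+\sqrt{2ha_{ij}}$. The resulting inequalities $a_{ij}-\sqrt{2ha_{ij}}\le b_{ij}\le(\sqrt{a_{ij}}+\sqrt h)^2$ give the claim. ∎

### D. Schedules and Extensions

**Definition 2.** A *meeting* is an ordered $s$-tuple of distinct agents from $\{1,\dots,N\}$, whose $i$th member occupies seat $i$. A *schedule* specifies, for every $n$, one or more disjoint meetings. At time $n$, the state vector of each meeting is multiplied by $A_n$, and all other agents keep their states. The resulting chain $(C_n)$ of $N\times N$ matrices is an *$N$-extension* of $(A_n)$.

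Thus $C_n$ is a relabeling of $A_n\oplus\dots\oplus A_n\oplus I$, and the relabeling may depend on $n$. We measure the influence of the scheduler by
$$\Gamma_N=\sup\sum_{n\ge0}\big|\langle X(n+1)\rangle-\langle X(n)\rangle\big|,$$
where the supremum is over all $N$-extensions and all $X(0)\in[0,1]^N$.

The next lemma is a version of the rotational transformation of [5].

**Lemma 3.** *Let $\Pi_n$ be permutation matrices. Every extension $(C'_n)$ of $(\Pi_nA_n)$ has the form $C'_n=Q_{n+1}C_nQ_n^{-1}$. Here the $Q_n$ are permutation matrices with $Q_0=I$, and $(C_n)$ is an extension of $(A_n)$ with the same number of meetings at each instant.*

*Proof.* Write $C'_n=R_n\tilde C_n$, where $\tilde C_n$ applies $A_n$ to the same meetings and $R_n$ is a permutation matrix. Set $Q_{n+1}=R_nQ_n$ and $C_n=Q_n^{-1}\tilde C_nQ_n$. ∎

This transformation preserves sorted states, ergodicity and absolute infinite flow. When these are the properties at issue, we may therefore assume that a selected sequence of cuts has the form $(T_n,T_n)$.

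### E. Variation of the Sorted States

The following estimate is a quantitative form of the weighted-sum argument of [2], [3]. Let $T_k(n)$ be the set of the $k$ agents with the lowest states, with ties broken by label. Let $f_k(n)$ be the sum of the two flows of $C_n$ across $(T_k(n+1),T_k(n))$.

**Lemma 4.** *For any chain $(C_n)$ of order $N$, any $X(0)\in[0,1]^N$ and any $M\ge1$,*
$$\sum_n\|z(n+1)-z(n)\|_1\le\sum_n\sum_{k<N}f_k(n)\big(z_{k+1}(n)-z_k(n)\big)\le NM^{N/2}\Big(N+\sum_n\Delta_M(C_n)\Big).$$

*Proof.* Consider one step, and permute rows and columns so that it reads $z'=Cz$. With $\delta_k=z_{k+1}-z_k$ and $[k]=\{1,\dots,k\}$,
$$z'-z=\sum_k\delta_k(\mathbf 1_{[k]}-C\mathbf 1_{[k]}).$$
The $k$th vector in parentheses is nonnegative on $[k]$, with sum $p_k$, and nonpositive elsewhere, with sum $-q_k$. This proves the first inequality. It also shows that, for increasing weights $w_i$,
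$$w^T(z'-z)\le\sum_k\delta_k(w_kp_k-w_{k+1}q_k).$$

Let $v_0=0$ and $v_{j+1}=M(v_j+1)+1$. Put $c=\lceil N/2\rceil$ and $w_i=\operatorname{sgn}(i-c)\,v_{|i-c|}$. Since $v_j\le2jM^j$, we have $|w_i|\le NM^{N/2}$. For $k\ge c$ and $j=k-c$,
$$w_kp_k-w_{k+1}q_k=-(p_k+q_k)+(v_j+1)(p_k-Mq_k).$$
For $k<c$ the same identity holds with $j=c-k-1$ and with $p_k,q_k$ exchanged on the right. Since $\sum\delta_k\le1$ and $v_j+1\le v_{j+1}$,
$$\sum_k\delta_k(p_k+q_k)\le w^T(z-z')+NM^{N/2}\Delta_M(C).$$
Summing over time gives the second inequality. ∎

## III. Main Theorems

### A. Ergodicity Results

**Theorem 1.** *For a chain $(A_n)$ of order $s\ge2$, the following are equivalent.*

- *(a) $(A_n)$ is an $l_1$-approximation of a balanced asymmetric chain.*
- *(b) In every extension, the sorted states converge from every initial value.*
- *(c) Every extension with absolute infinite flow is ergodic.*
- *(d) $\Gamma_N<\infty$ for every $N\ge s$.*

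*If (a) fails, then (b), (c) and (d) already fail for $N=2s$, with one meeting per instant. For every $s\ge2$, there is a chain that violates (a) but satisfies (b), (c) and (d) for all $s\le N<2s$.*

*Proof.* **Sufficiency.** Let $(A_n)$ be an $l_1$-approximation of $(A'_n)$, where $\Delta_M(A'_n)=0$ for all $n$. Apply the same schedule to $(A_n)$, to $(A'_n)$, and to the doubly stochastic matrices that Lemma 2 associates with the $A'_n$.

The extension $(C'_n)$ of $(A'_n)$ is entrywise within a factor $M$ of a doubly stochastic chain. Hence $\Delta_{M^2}(C'_n)=0$. The extension $(C_n)$ of $(A_n)$ is an $l_1$-approximation of it, and
$$\sum_n\Delta_{M^2}(C_n)\le(1+M^2)N^2\sum_n\|A_n-A'_n\|.$$
Lemma 4 now gives (b) and (d).

Suppose that some trajectory does not reach consensus. Then some gap $z_{k+1}(n)-z_k(n)$ has a positive limit. Lemma 4 gives $\sum_nf_k(n)<\infty$, so absolute infinite flow fails. This proves (c), as in [2].

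**Necessity.** Suppose (a) fails. By Lemmas 1 and 3, we may assume that there are cuts $(T_n,T_n)$ with
$$\sum p_n=\infty,\qquad\sum q_n<\infty.$$
For some $k\in\{1,\dots,s-1\}$, the first sum diverges along the instants with $|T_n|=k$. Replace all other $T_n$ by the empty set.

Divide $2s$ agents into sets $L,F,H$ of sizes $s,k,s-k$, and put $R=F\cup H$. We construct three kinds of finite phases. Each can start at any time and attain any accuracy $\eta>0$. With $P$ denoting the product of the matrices of the phase, the requirements are as follows.

- *Lift:* $\|P\mathbf 1_H-\mathbf 1_R\|_\infty\le\eta$.
- *Mix:* $P\mathbf 1_R=\mathbf 1_R$, and two rows of $P$ that both belong to $L$, or both to $R$, are within $\eta$ in $l_1$ norm.
- *Drop:* $\|P\mathbf 1_R-\mathbf 1_H\|_\infty\le\eta$.

*Construction of Lift and Drop.* Take $(G,G')=(H,L)$ for Lift and $(G,G')=(L,H)$ for Drop. It suffices to steer $y=\mathbf 1-\mathbf 1_G$ to within $\eta$ of $\mathbf 1_{G'}$.

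First let $L$ meet until the remaining tail $\rho=\sum_{m\ge n}q_m$ is at most $\eta/(2k)$. This leaves $y$ unchanged. From then on, let $L$ meet whenever $T_n=\emptyset$. At the other instants, place $F$ in the seats $T_n$, and $s-k$ members of $G$ in the seats $\bar T_n$.

On $G'$, the vector $y$ stays equal to 1. Its maximum on $G$ increases by at most $q_n$ at time $n$, so it never exceeds $\rho$.

Let $u$ be the mean of $y$ on $F$. Averaged over the $k!$ ways of seating $F$, the new sum of $y$ on $F$ is at most $(k-p_n)u+p_n\rho$. Some seating therefore gives
$$u'-\rho\le(1-p_n/k)(u-\rho).$$
Since $\sum p_n=\infty$, we eventually have $u\le\eta/k$. Then $y\le\eta$ on $F\cup G$, as required.

*Construction of Mix.* Let $\Xi=I-J/s$, and let $\|\cdot\|_2$ denote the Frobenius norm. If $c_j$ are the column sums of $A$, then
$$\|\Xi A\|_2^2=s-1-e(A),\qquad e(A)=\sum_{i,j}a_{ij}(1-a_{ij})+\frac1s\sum_j(c_j-1)^2.$$

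We claim that $\sum e(A_n)=\infty$. Otherwise, rounding every entry to the nearer of 0 and 1 makes a summable error. The row and column sums of the rounded matrices are integers tending to 1. So these matrices are eventually permutation matrices, and (a) holds, a contradiction.

Let $\Pi$ be a uniformly random permutation matrix. The matrix $\mathbb E[\Pi^TA^T\Xi A\Pi]$ commutes with all permutations, annihilates $\mathbf 1$, and has trace $\|\Xi A\|_2^2$. It therefore equals $(1-e(A)/(s-1))\,\Xi$. Consequently, for any matrix $Y$, some seating satisfies
$$\|\Xi\,\Pi^TA_n\Pi\,Y\|_2^2\le\Big(1-\frac{e(A_n)}{s-1}\Big)\|\Xi Y\|_2^2.$$
Repeated meetings of a fixed set of $s$ agents can thus make its rows arbitrarily close. Apply this first to $L$ and then to $R$.

*The schedule.* Fix $0<\varepsilon<1/(4s)$. In round $j=1,2,\dots$, perform Lift, Mix and Drop with accuracy $\varepsilon2^{-j-1}$. Start from $X(0)=\mathbf 1_H$.

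The errors add up to at most $\varepsilon$. Hence the state is within $\varepsilon$ of $\mathbf 1_R$ after every Lift, and within $\varepsilon$ of $\mathbf 1_H$ after every Drop. So $z_{s+1}(n)$ is infinitely often at least $1-\varepsilon$ and infinitely often at most $\varepsilon$. The mean does not converge either, since the means of $\mathbf 1_R$ and $\mathbf 1_H$ differ by at least $1/(2s)$. Thus (b) and (d) fail, and the extension is not ergodic.

It remains to show that this extension has absolute infinite flow. Suppose that a sequence $Z(n)$ of nonempty proper sets of equal cardinality has finite total flow. By (3), at the end of every sufficiently late Mix, $\mathbf 1_{Z(n)}$ is constant on $L$ and on $R$. Hence $Z(n)$ is $R$ or $L$. By (3) again, at the end of the following Drop it is $H$ or $L\cup F$, respectively. Its cardinality has changed, a contradiction. Thus (c) fails.

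**Sharpness of $2s$.** At even times, let seats $2,\dots,s$ adopt their mean, and let seat 1 move halfway to that mean. At odd times, let $A_n=J/s$. At even times the cut $(\{1\},\{1\})$ has $p=1/2$ and $q=0$, so (a) fails.

We show that the ranges of states within the meetings are summable whenever $N<2s$. By adding idle agents, we may assume for this purpose that $N=2s-1$. Let
$$\Psi(x)=\sum_{i<j}|x_i-x_j|.$$
Averaging a set of states of range $\rho$ lowers $\Psi$ by at least $\rho$. Indeed, its internal distances vanish, and by convexity its total distance to any other agent does not increase.

An even step and the following odd step consist of three operations.

1. A set $K$ of $s-1$ agents, of range $\rho_1$, adopts its mean $b$.
2. An agent $a$, at distance $D$ from $b$, moves halfway to $b$.
3. A set $K'$ of $s$ agents, of range $\rho_2$, adopts its mean.

Let $O$ consist of the $s-1$ agents outside $K\cup\{a\}$. Operation 2 shortens each of the $s-1$ distances from $a$ to $K$ by $D/2$. It lengthens each of the $s-1$ distances from $a$ to $O$ by at most $D/2$. So it does not increase $\Psi$.

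Suppose $\rho_2<D/4$. Then $K'\ne K\cup\{a\}$, so $K'$ contains some $o\in O$. Since $|O|<s$, it also contains a member of $K\cup\{a\}$. Hence $o$ is within $D/4$ of $b$ or of the new state of $a$. The distance from $a$ to $o$ therefore did not increase in operation 2, and that operation lowered $\Psi$ by at least $D/2$.

In all cases, the three operations lower $\Psi$ by at least $\max\{\rho_1+\rho_2,D/4\}$. The ranges of the two meetings add up to at most $\rho_1+D+\rho_2$. Thus the ranges of all meetings add up to at most $5\Psi(X(0))$.

An agent moves by at most the range of its meeting, which gives (b) and (d) and shows that every state converges. If the limits are not all equal, then eventually no meeting contains two agents with different limits. The set of agents with the lowest limit then has finite flow. The same argument applies from any initial time, which gives (c). ∎

**Remark 1.** The sufficiency proof shows that the $l_1$-approximations of balanced asymmetric chains form a class closed under extensions. By Theorem 1, this is the *largest* class closed under extensions in which absolute infinite flow implies ergodicity. In this sense the ergodicity theorem of [1], [2] admits no generalization.

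### B. Class-Ergodicity Results

Let $\omega(A)$ be the minimum of $p+q$ over all cuts with $U\ne V$.

**Theorem 2.** *Every extension of $(A_n)$ is class-ergodic if and only if*
$$M^*<\infty\qquad\text{and}\qquad\liminf_n\omega(A_n)>0.$$
*If either condition fails, some $2s$-extension is not class-ergodic.*

*Proof.* Suppose both conditions hold. Perform simultaneous meetings one after another. This repeats each $A_n$ at most $N$ times and preserves both conditions. We may therefore assume that there is one meeting per instant.

As in the proof of Theorem 1, $z(n)$ has a limit $z^*$, and $f_k(n)\to0$ whenever $z^*_k<z^*_{k+1}$. Fix such a $k$, and suppose $T_k(n+1)\ne T_k(n)$. If an idle agent changes sides, then $f_k(n)\ge1$. Otherwise the two sets induce a cut with $U\ne V$ on the seats, and $f_k(n)\ge\omega(A_n)$. Hence $T_k(n)$ is eventually constant for every such $k$, and every state converges.

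Conversely, if $M^*=\infty$, apply Theorem 1. If $\liminf\omega(A_n)=0$, choose times $n_1<n_2<\cdots$ and cuts $(U_j,V_j)$, with $U_j\ne V_j$, whose flows have total sum less than $1/3$.

Among $2s$ agents, maintain a set $Z(n)$ of size $s$. At time $n_j$, fill the seats $V_j$ from $Z(n_j)$ and the other seats from its complement. Obtain $Z(n_j+1)$ by replacing the occupants of $V_j$ with the occupants of $U_j$. At all other times, let $Z(n)$ meet and keep it unchanged.

Start from $\mathbf 1_{Z(0)}$. By (3), $\|X(n)-\mathbf 1_{Z(n)}\|_\infty<1/3$ for all $n$. Since $Z(n)$ changes infinitely often, some state does not converge. ∎

The next statement includes a converse to Theorem 3 of [1].

**Corollary 1.** *A self-confident chain has only class-ergodic extensions if and only if it is an $l_1$-approximation of a type-symmetric chain.*

*Proof.* Let all diagonal entries be at least $\delta>0$. For a cut with $U\ne V$, both flows lie in $[\delta,s]$. So $\omega(A_n)\ge2\delta$, and such cuts satisfy $p\le Mq$ for $M\ge s/\delta$. Hence an $l_1$-approximation of a type-symmetric chain has $M^*<\infty$. The reverse implication follows from Lemma 1, since balanced asymmetry implies type-symmetry. Now apply Theorem 2. ∎

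### C. Large Population Results

The value of $M^*$, and not only its finiteness, can be seen in the dynamics.

**Theorem 3.** *If $M^*<\infty$, then*
$$(M^*)^{1/(2s-2)}\le\liminf_{N\to\infty}(1+\Gamma_N)^{1/N}\le\limsup_{N\to\infty}(1+\Gamma_N)^{1/N}\le(M^*)^{1/2}.$$
*In particular, $\Gamma_N$ grows exponentially exactly when $M^*>1$. For $s=2$, the limit exists and equals $\sqrt{M^*}$.*

*Proof.* **Upper bound.** Let $C=A\oplus I$ and fix $V$. By (2), $p-Mq=(p-q)-(M-1)q$ is largest when $U$ indexes the largest entries of $C\mathbf 1_V$. The entry of an idle agent is 1 if it belongs to $V$ and 0 otherwise. So we may take $U$ to agree with $V$ on the idle agents, which gives $\Delta_M(C)=\Delta_M(A)$.

Perform simultaneous meetings one after another and apply Lemma 4. We obtain
$$\Gamma_N\le N(1+g(M))M^{N/2}.$$
Now let $M$ decrease to $M^*$.

**Lower bound.** Only the case $M^*>1$ needs proof. Fix $1<M<M^*$ and choose cuts attaining $\Delta_M(A_n)$. Then $p_n\ge Mq_n$ and $\sum p_n=\infty$. By Lemma 3, we may assume that the cuts are $(T_n,T_n)$.

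Put $r=s-1$. Let $\ell$ be the largest integer with $(2\ell+1)r+s\le N$, and assume $\ell\ge1$. Form groups $K_{-\ell},\dots,K_\ell$ of size $r$, and a reserve of $s$ agents. All agents outside the groups start at 0, so a meeting of the reserve changes nothing. We use such a meeting whenever $p_n=0$.

We draw the schedule at random, independently over time. Let $u_j$ be the expected mean state of $K_j$, and let $\mathbf e_j$ denote the coordinate vectors. Fill the seats $T_n$ with a uniform ordered sample from $K_j$, and the seats $\bar T_n$ with one from $K_{j'}$. This changes $u$ by
$$r^{-1}(u_{j'}-u_j)(p_n\mathbf e_j-q_n\mathbf e_{j'}).$$
Exchanging the roles of the two groups exchanges $p_n$ and $q_n$ in this formula. Since $p_n\ge Mq_n$, a suitable random choice between the two options changes $u$ by
$$c_n(u_{j'}-u_j)(\mathbf e_j-M^{-1}\mathbf e_{j'}),\qquad c_n=\frac{M(p_n+q_n)}{(M+1)r}.$$
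We then say that $j$ *follows* $j'$. Note that $\sum c_n=\infty$.

Choose initial states with $u_{-\ell}=0$, $u_0=2/5$ and $u_\ell=1$. Let the intermediate values be strictly increasing, in $(1/5,2/5)$ for negative indices and in $(3/5,4/5)$ for positive ones. These intermediate values will not change. Consecutive gaps are therefore at least some $\gamma>0$ as long as
$$u_{-\ell}\le1/5,\qquad2/5\le u_0\le3/5,\qquad u_\ell\ge4/5.\tag{5}$$

Take any $\theta\in[0,\gamma/\ell]$. For $j=0,\dots,\ell-1$, let $j$ follow $j+1$ with probability $\theta M^{-j}/(u_{j+1}-u_j)$. With the remaining probability, let the reserve meet. The change in $u$ telescopes to
$$\theta c_n(\mathbf e_0-M^{-\ell}\mathbf e_\ell).$$
In finitely many steps we can thus raise $u_0$ from $2/5$ to $3/5$, while lowering $u_\ell$ by $M^{-\ell}/5$. The mirror construction brings $u_0$ back, while raising $u_{-\ell}$ by the same amount.

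Condition (5) allows $\lfloor M^\ell\rfloor$ round trips. Each one-way trip changes the expected population mean by $r(1-M^{-\ell})/(5N)$ in absolute value. The variation of an expectation is at most the expected variation, so
$$\Gamma_N\ge\frac{2r(1-M^{-\ell})}{5N}\lfloor M^\ell\rfloor.$$
Since $\ell=N/(2r)+O(1)$, letting $N\to\infty$ and then $M\uparrow M^*$ completes the proof. ∎

We next determine when $\Gamma_N$ is bounded. For a finite measure $\gamma$ on $[0,1]^s$, let $\Sigma\gamma$ be the sum of its $s$ marginals, and let $A\gamma$ be its image under $x\mapsto Ax$.

**Definition 3.** A *continuum evolution* is a sequence of probability measures $\mu_n$ on $[0,1]$ for which there are nonnegative measures $\gamma_n$ on $[0,1]^s$, called *plans*, with
$$\Sigma\gamma_n\le\mu_n,\qquad\mu_{n+1}=\mu_n-\Sigma\gamma_n+\Sigma(A_n\gamma_n).$$

The empirical distributions of an $N$-extension with states in $[0,1]$ are a special case, in which $\gamma_n$ gives mass $1/N$ to each meeting.

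**Theorem 4.** *For a chain $(A_n)$ of order $s\ge2$, the following are equivalent.*

- *(a) There is a doubly stochastic chain $(B_n)$ with $\sum_n\sum_{i,j}\big(\sqrt{a_{ij}(n)}-\sqrt{b_{ij}(n)}\big)^2<\infty$.*
- *(b) $\sum_nh(A_n)<\infty$.*
- *(c) $\sup_N\Gamma_N<\infty$.*
- *(d) Every continuum evolution converges weakly.*

*If these conditions fail, some continuum evolution starting from the uniform distribution has every probability measure on $[0,1]$ as a weak limit point.*

*Proof.* Lemma 2 shows that (b) implies (a).

**Condition (a) implies (c) and (d).** Following [12], we use convex test functions. Let $\phi\in C^2[0,1]$ satisfy $\phi''\ge2$ and $|\phi'|\le\Lambda$. Consider one meeting $y=Ax$, and put
$$t_{ij}=|x_j-y_i|\le1,\qquad\eta_{ij}=|\sqrt{a_{ij}}-\sqrt{b_{ij}}|.$$
Since $\sum_ja_{ij}(x_j-y_i)=0$, convexity gives
$$\sum_{i,j}a_{ij}\big(\phi(x_j)-\phi(y_i)\big)\ge\sum_{i,j}a_{ij}t_{ij}^2.$$
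Also $|a_{ij}-b_{ij}|\le2\eta_{ij}\sqrt{a_{ij}}+\eta_{ij}^2$. As $B$ is doubly stochastic,
$$\begin{aligned}\sum_j\phi(x_j)-\sum_i\phi(y_i)&=\sum_{i,j}b_{ij}\big(\phi(x_j)-\phi(y_i)\big)\\&\ge\sum_{i,j}\big(a_{ij}t_{ij}^2-2\Lambda\eta_{ij}\sqrt{a_{ij}}\,t_{ij}-\Lambda\eta_{ij}^2\big)\\&\ge-(\Lambda^2+\Lambda)\sum_{i,j}\eta_{ij}^2.\end{aligned}$$

Integrate against $\gamma_n$, whose mass is at most 1. Let $\chi$ be the sum in (a). The increases of the sequence $\int\phi\,d\mu_n$ add up to at most $(\Lambda^2+\Lambda)\chi$. Its total variation is therefore at most $\Lambda+2(\Lambda^2+\Lambda)\chi$.

Every $C^2$ function is a difference of two such functions $\phi$. Taking the identity function gives (c). Density of $C^2[0,1]$ in $C[0,1]$ gives (d).

**Construction when (b) fails.** Choose a cut $(U,V)$ attaining $h_n=h(A_n)$, and put $y=A_n\mathbf 1_V$. If $h_n=0$, we use the zero plan.

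Otherwise, let $m\ge0$ be smooth with compact support in $(0,1)$. Let $\lambda>0$ be smaller than the distance from that support to $\{0,1\}$. Set
$$\delta=\pm\lambda\frac{q-p}{p+q},$$
and let $\gamma$ be the image of $m(t)\,dt$ under $t\mapsto t\mathbf 1+\delta\mathbf 1_V$. The density of $\Sigma\gamma$ is at most $s\|m\|_\infty$. Since $|U|=|V|$, the plan changes the population density by
$$\sum_i\big[m(t-\delta y_i)-m(t-\delta\mathbf 1_U(i))\big].$$
By (2) and the mean value theorem, this differs from $-\delta(q-p)m'(t)$ by at most $\delta^2(p+q)\|m''\|_\infty$. The change is therefore
$$\mp\lambda h_nm'(t)+\mathcal E(t),\qquad\|\mathcal E\|_\infty\le\lambda^2h_n\|m''\|_\infty.\tag{6}$$

Let $\mathcal D$ be the set of smooth positive probability densities on $[0,1]$ that equal 1 near both endpoints. It is weakly dense among the probability measures. We show that, starting at any time, any $\rho\in\mathcal D$ can be steered arbitrarily close to any $\rho^*\in\mathcal D$, without leaving $\mathcal D$.

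The function $\int_0^t(\rho-\rho^*)$ has compact support in $(0,1)$. Write it as $m_+-m_-$, where $m_\pm$ are smooth, nonnegative and compactly supported in $(0,1)$. Let $\beta>0$ be a lower bound for $\rho$ and $\rho^*$, and put $\Theta=\|m_+''\|_\infty+\|m_-''\|_\infty$. Choose $\kappa>0$, and then a sufficiently small $\lambda$, such that
$$\kappa s(\|m_+\|_\infty+\|m_-\|_\infty)\le\beta/2,\qquad\Theta\lambda\le\beta/2.$$

At time $n$, add the plan for $\kappa_nm_+$ with the plus sign to the plan for $\kappa_nm_-$ with the minus sign, where $0\le\kappa_n\le\kappa$. By (6), the density changes by $\kappa_n\lambda h_n(\rho^*-\rho)$, with an error of at most $\Theta\kappa_n\lambda^2h_n$.

Let $\tau$ be the running sum of $\kappa_n\lambda h_n$. While $\tau\le1$, the density is within $\Theta\lambda$ of $(1-\tau)\rho+\tau\rho^*$. It is thus at least $\beta/2$, so all these plans are admissible. Since $\sum h_n=\infty$, we can reach $\tau=1$ in finitely many steps. The density is then in $\mathcal D$ and within $\Theta\lambda$ of $\rho^*$.

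Start from the uniform density. Apply this procedure to a sequence of targets in $\mathcal D$, every tail of which is weakly dense, with accuracies tending to zero. This proves the last assertion of the theorem and shows that (d) fails.

**Passage to finite populations.** Every continuum evolution is, at each fixed time, a weak limit of empirical distributions of $N$-extensions as $N\to\infty$. We construct these extensions by induction on time, starting from initial states that approximate $\mu_0$.

Suppose that the empirical distributions at time $n$ tend to $\mu_n$. Choose $k_N$ points of $[0,1]^s$, with $1\le k_N\le N/s$, and $N-sk_N$ points of $[0,1]$. Choose them so that, with mass $1/N$ per point, they approximate $\gamma_n$ and $\mu_n-\Sigma\gamma_n$, respectively.

The resulting $N$ coordinates have empirical distribution tending to $\mu_n$. Match them to the agents in increasing order. The mean distance between matched values then tends to zero. Let the agents matched to each point of $[0,1]^s$ meet, in the corresponding seats. Since $x\mapsto A_nx$ is Lipschitz, the new empirical distributions tend to $\mu_{n+1}$.

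The mean of the evolution constructed above has infinite total variation. Applying the approximation over longer and longer time intervals gives $\Gamma_N\to\infty$. So (c) fails as well. ∎

## IV. Relationship to Known Models

### A. JLM Model

Let $G_n$ be graphs on the seats. In the JLM model [14], each seat adopts the arithmetic mean of its own state and those of its neighbors in $G_n$.

**Corollary 2.**

1. *For directed graphs, every extension is class-ergodic if and only if, for all large $n$, every weak component of $G_n$ is strongly connected.*
2. *For undirected graphs, suppose that all components of $G_n$ are regular for all large $n$. Then $\Gamma_N$ is bounded, and every continuum evolution converges weakly.*
3. *For undirected graphs in the remaining case, $\Gamma_N=e^{\Theta(N)}$, and some continuum evolution has every probability measure on $[0,1]$ as a weak limit point.*

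*Proof.* The chain is self-confident and takes finitely many values. Hence $M^*<\infty$ exactly when every matrix that occurs infinitely often has $\Delta_M=0$ for some $M$. For a matrix with positive diagonal, this means that every set with an outgoing arc also has an incoming arc. Theorem 2 gives part 1. It also follows that $M^*<\infty$ for undirected graphs.

If all components are regular, the matrix is doubly stochastic. An irregular component contains a vertex of maximal degree with a neighbor of smaller degree, and the column sum of that vertex exceeds 1. If this occurs infinitely often, some recurring matrix has a cut with $p>q$. Then $M^*>1$ and $\sum h(A_n)=\infty$. Theorems 3 and 4 give parts 2 and 3. ∎

### B. Asymmetric Gossip

Let $s=2$ and
$$A_n=\begin{pmatrix}1-\alpha_n&\alpha_n\\\beta_n&1-\beta_n\end{pmatrix},\qquad\alpha_n,\beta_n\in(0,1).$$
Up to order, the nonzero pairs of flows are $(\alpha_n,\beta_n)$ and $(1-\alpha_n,1-\beta_n)$. The conditions of Theorem 4 therefore become
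$$\sum_n\Big[\big(\sqrt{\alpha_n}-\sqrt{\beta_n}\big)^2+\big(\sqrt{1-\alpha_n}-\sqrt{1-\beta_n}\big)^2\Big]<\infty.$$
This is Kakutani's criterion [15] for equivalence of the Bernoulli product measures with parameters $(\alpha_n)$ and $(\beta_n)$.

All the regimes occur for $\beta_n=1/n$ and $\alpha_n=M_n/n$, for large $n$.

| Ratio $M_n$ | $M^*$ | Worst-case behavior |
|---|---|---|
| $\log\log n$ | $\infty$ | The sorted states of four agents can oscillate forever |
| Constant $M>1$ | $M$ | $\Gamma_N=M^{N/2+o(N)}$ |
| $1+(\log n)^{-b}$, $0<b\le1/2$ | $1$ | $\Gamma_N\to\infty$ subexponentially |
| $1+(\log n)^{-b}$, $b>1/2$ | $1$ | $\Gamma_N$ is bounded |

For $1/2<b\le1$, the last chain is not an $l_1$-approximation of a doubly stochastic chain, although all its continuum evolutions converge weakly.

## V. Concluding Remarks

Balanced asymmetry, up to a summable error, is exactly what a chain needs in order for its sorted states to converge in every finite population under every schedule. A violation can always be exposed with $2s$ agents. Bounded variation of the mean, uniformly in the population size, requires the stronger property of square-summable Hellinger distance to the doubly stochastic matrices.

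Two questions remain open. The exponents in Theorem 3 coincide for $s=2$, but we have not determined the exact growth rate of $\Gamma_N$ for a general chain with $s\ge3$. Also, our necessity results concern exogenous chains. It would be interesting to find their counterparts for meeting rules that depend on the states of the participants, as in the Krause model.
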